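# On the Optimality of Mini-Batch SGD for Gaussian Processes with Unknown Lengthscale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch SGD fits Gaussian process hyperparameters well in practice, although its gradients are biased. Existing theory treats the lengthscale as known, and it bounds the squared error of the noise variance only by about $m^{-1/2}$ at batch size $m$. Convergence with an unknown lengthscale was left open. We resolve this problem for the isotropic radial basis function (RBF) kernel on a bounded domain of any fixed dimension. From every initialization, projected and diagonally scaled mini-batch SGD learns the signal variance, the lengthscale and the noise variance together. Most of the gradient error for the noise variance cancels across batches, which lowers its error floor to $n^{-1}+m^{-2+o(1)}$ for $n$ observations. We also prove minimax lower bounds. One epoch with batches of size slightly above $\sqrt n$ attains them, up to constants, for all three parameters.

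## 1 Introduction

The hyperparameters of a Gaussian process (GP) are usually fitted by maximizing the marginal likelihood [1]. A direct gradient computation on $n$ observations costs $O(n^3)$ operations. A cheap alternative is to draw $m\ll n$ observations and follow the gradient of their marginal likelihood. Since the observations are correlated, this is a biased estimate of the full gradient. Moreover, the likelihood is not concave and can have several local maxima [1, Section 5.4].

Chen, Zheng, Al Kontar and Raskutti [2, 3] found that the method nevertheless works well. They proved that it recovers variance parameters up to an error floor that depends on $m$. Their analysis needs the covariance matrix to be linear in the unknown parameters. It therefore excludes the lengthscale of the RBF kernel, for which they leave convergence as an open problem.

**Contributions.** We ask whether mini-batch SGD learns the lengthscale, and how much accuracy it loses by using small batches.

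In Section 3, we explain why bounding each batch separately overstates the error. In Section 4, we study the loss averaged over all batches. It is strongly convex in the kernel parameters when the lengthscale lies in a narrow window around the truth. Outside the window, its gradient pushes the lengthscale back.

In Section 5, we prove global convergence. In dimension $d$, with $J=\log m/\log\log m$, the squared error floors are $J^{-d}$ for the signal variance, $J^{-d-2}$ for the lengthscale, and $n^{-1}+m^{-2+o(1)}$ for the noise variance. Once $m\ge n^{1/2+\delta}$ for a fixed $\delta>0$, no estimator using all $n$ observations has a better worst-case rate for any of them.

## 2 Preliminaries and Related Work

**Problem Formulation.** We observe $y_i=f(x_i)+\varepsilon_i$ for $i\le n$. The inputs $x_i\in\mathbb R^d$ are i.i.d. with law $\nu$. The noise variables are i.i.d. $\mathcal N(0,\tau)$. The function $f$ is a centered GP with covariance $\sigma^2\exp(-|x-x'|^2/2\ell^2)$. Inputs, noise and $f$ are independent.

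We use the coordinates
$$\theta=(a,b,t),\qquad a=\log(\sigma^2\ell^d),\quad b=\ell^2,\quad t=\log\tau ,$$
in which the logarithm of the spectral density is affine:
$$k_\theta(x,x')=(2\pi)^{-d/2}\int e^{a-b|\omega|^2/2}\,e^{\mathrm i\langle x-x',\omega\rangle}\,d\omega .\tag{1}$$
A star marks true values.

**Assumption 1.** The law $\nu$ has bounded support and dominates a positive multiple of Lebesgue measure on some cube. The true parameter $\theta_*$ lies in a known compact box $\Theta\subset\{b>0\}$ with nonempty interior.

For a batch $S\subset[n]$ of size $m$, let $\Sigma_S$ be its kernel matrix and let $K_S=\Sigma_S+\tau I$. The batch loss and the averaged loss are
$$F_S(\theta)=\tfrac12\log\det K_S+\tfrac12y_S^\top K_S^{-1}y_S,\qquad F(\theta)=\mathbb E_SF_S(\theta).$$
Here $\mathbb E_S$ averages over all batches with the data fixed, while $\mathbb E$ is over all randomness. We write
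$$J=J_m=\frac{\log m}{\log\log m},\qquad N=J^d .$$

Positive constants $c,C$ may change from line to line. They depend only on $d,\nu,\Theta$ and, in statements about the iterates, on the learning rate $\eta$ below. Throughout, $n\ge m\ge m_0$ for a constant $m_0$ of the same kind. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in the parameters and inputs. Note that $e^{CJ}=m^{o(1)}$.

**Update Rule of Mini-Batch SGD.** Start from any $\theta_1\in\Theta$, draw independent uniform batches $S_k$, and set
$$\theta_{k+1}=\operatorname{proj}_\Theta\Big(\theta_k-\frac\eta k\operatorname{diag}\big(J^{1-d},\,J^{-1-d},\,m^{-1}\big)\nabla F_{S_k}(\theta_k)\Big).\tag{2}$$
Steps of order $1/k$ and a separate scaling for each coordinate are also used in [2, 3].

**Theoretical Analysis of GP Training.** The closest results are those of Chen et al. [2, 3]. They assume kernels of known shape, bounded iterates and bounded stochastic gradients. Under exponential eigenvalue decay, their squared errors after $T$ steps are $O(1/T)$ plus $(\log m)^{-1/2+\delta}$ for the signal variance and $m^{-1/2+\delta}$ for the noise variance. They also treat polynomial decay. Shoham and Avron [4] remove the gradient bias by changing the algorithm, for kernels with finitely many features. Chang and Sung [5] analyze mini-batch updates of latent states in deep GPs with the covariance hyperparameters held fixed.

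A separate literature studies estimation from the full sample on a fixed domain. For Matérn kernels with $d\le3$, the lengthscale cannot be estimated consistently [6]. For RBF kernels, likelihood estimation from noiseless grids is studied in [7, 8], and identifiability in [9]. These works do not analyze SGD.

We use three earlier techniques. Wang et al. [10] bound the error of federated averaging by combining strong monotonicity of the averaged update with its drift at the optimum, taking norms only after averaging. We apply this decomposition to batches. Comparing smooth kernel matrices with polynomial spaces is standard in the study of flat limits [11]. Showing that a compression is almost multiplicative is the usual route to Szegő-type theorems [12].

## 3 Gap Between the Error of One Batch and the Error of SGD

### 3.1 Overview of the Existing Batch-by-Batch Analysis

The analysis in [2, 3] compares each stochastic gradient with its expectation given the inputs. It bounds the difference for every batch and adds these bounds along the trajectory. This ignores any cancellation between batches.

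The expected gradient is then controlled through linearity. If $K$ is linear in $\theta$, the inner product of the expected gradient with $\theta-\theta_*$ equals $\frac12\|K^{-1/2}(K-K_*)K^{-1/2}\|_{\rm HS}^2\ge0$. This identity fails for the lengthscale.

### 3.2 Motivating Example: Noisy Batches but No Error Floor

Suppose that there is no signal, so $K_S=\tau I$. With $\hat\tau_S=|\varepsilon_S|^2/|S|$, we have
$$\frac2m\partial_tF_S=1-\frac{\hat\tau_S}\tau,\qquad \frac2m\partial_tF=1-\frac{\hat\tau_{[n]}}\tau .$$
At the truth, the first quantity has mean square $2/m$, while the second has mean square $2/n$. Given the data, SGD receives unbiased gradients of $F$. Its floor is therefore set by the second quantity, whatever the batch size.

With a signal, all batches share one sample path $f$, and part of the error survives averaging. We bound that part next.

## 4 Drift and Landscape of the Averaged Loss

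We measure the error in the kernel parameters by
$$z=(a-a_*,\,u),\qquad u=J(b-b_*),$$
and from now on take derivatives in the coordinates $(a,u,t)$. Define the average drifts
$$\rho=\frac{|\nabla_zF(\theta_*)|}N,\qquad \Xi=\sup_{\theta\in\Theta}\Big|\frac2m\partial_tF(\theta)-1+\frac{\tau_*}\tau\Big| .$$

**Lemma 1 (Average Drift).** *Let $R_S=\sup_\Theta|\frac2m\partial_tF_S-1+\hat\tau_S/\tau|$. Under Assumption 1,*
$$\mathbb E\rho^2\le\frac CN,\qquad \mathbb ER_S^2\le\frac{e^{CJ}}{m^2},\qquad \mathbb E\,\Xi^2\le\frac Cn+2\,\mathbb ER_S^2 .$$

Small drift is useful only if the averaged gradient leads toward the truth. The next theorem provides this on the whole box.

**Theorem 1 (Landscape).** *Under Assumption 1, there are constants $A\ge1$ and $\mu>0$ such that, with probability at least $1-CJ^{-d-2}$ over the data, the following hold for all $\theta\in\Theta$.*

*(a) If $|u|\ge A$, then $\operatorname{sign}(u)\,\partial_uF(\theta)\ge\mu N$.*

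*(b) If $|u|\le2A$, then $\nabla_z^2F(\theta)\succeq\mu NI$.*

The proofs are in the Appendix. The main idea is that a batch resolves the Hermite coefficients of $f$ up to degree about $J$, and almost none beyond. There are about $N$ such coefficients, and only $o(N)$ lie near the cutoff. Inside the window, this makes the negative part of the Hessian negligible.

Long lengthscales need a different argument, because our concentration bounds deteriorate exponentially in $u$. There we use a small-ball estimate to show that the gradient is nowhere small.

## 5 Convergence Analysis

### 5.1 Main Results

Let $(\sigma_T^2,\ell_T,\tau_T)$ be the hyperparameters corresponding to $\theta_T$.

**Theorem 2 (Global Convergence).** *Under Assumption 1, there is a constant $\eta_0$ such that for every fixed $\eta\ge\eta_0$, every $\theta_1\in\Theta$ and every $T\ge1$, the iterates (2) satisfy*
$$\mathbb E(\sigma_T^2-\sigma_*^2)^2\le\frac C{J^d}+\frac{e^{CJ}}T,\qquad \mathbb E(\ell_T-\ell_*)^2\le\frac C{J^{d+2}}+\frac{e^{CJ}}T,$$
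$$\mathbb E(\tau_T-\tau_*)^2\le\frac Cn+\frac{e^{CJ}}{m^2}+\frac C{mT}+\frac C{T^3}.$$

No bound on the stochastic gradients is assumed.

**The Effects of Sample Size.** The first two rates are logarithmic. This is a limitation of the statistical problem, as the following bound shows.

**Theorem 3 (Minimax Lower Bounds).** *Under Assumption 1, any estimators based on all $n$ observations satisfy*
$$\sup_{\theta_*\in\Theta}\mathbb E(\hat\sigma^2-\sigma_*^2)^2\ge\frac c{J_n^{d}},\qquad \sup_{\theta_*\in\Theta}\mathbb E(\hat\ell-\ell_*)^2\ge\frac c{J_n^{d+2}},\qquad \sup_{\theta_*\in\Theta}\mathbb E(\hat\tau-\tau_*)^2\ge\frac cn .$$

**The Effects of Batch Size.** If $m$ is at least a fixed positive power of $n$, then $J_m\asymp J_n$. Substituting this and $e^{CJ}=m^{o(1)}$ into Theorem 2 gives the following.

**Corollary 1 (Optimality in One Epoch).** *Fix $\delta>0$. If $m,T\ge n^\delta$, mini-batch SGD attains the minimax rates for the signal variance and the lengthscale. If $n^{1/2+\delta}\le m\le n^{2/3}$ and $T\ge n/m$, it attains the minimax rates for all three parameters.*

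| Result | Signal variance | Lengthscale | Noise variance |
|---|---|---|---|
| Chen et al. [2, 3] | $(\log m)^{-1/2+\delta}$ | assumed known | $m^{-1/2+\delta}$ |
| Theorem 2 | $J_m^{-d}$ | $J_m^{-d-2}$ | $n^{-1}+m^{-2+o(1)}$ |
| Lower bound (Theorem 3) | $J_n^{-d}$ | $J_n^{-d-2}$ | $n^{-1}$ |

*Table 1: Squared error floors. The first row holds with high probability and assumes exponential eigenvalue decay in place of Assumption 1. Corollary 3 below covers the noise variance in that setting.*

### 5.2 Extensions

(1) *Other Optimizers.* Call $\theta\in\Theta$ stationary if $\langle\nabla F(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$.

**Corollary 2 (No Spurious Stationary Points).** *For each of the three hyperparameters, the expected supremum of the squared error over all stationary points obeys the bound of Theorem 2 with the terms in $T$ removed.*

Taking $m=n$ gives this conclusion for the exact marginal likelihood. Interior stationary points do not depend on the choice of coordinates.

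(2) *Other Kernels.* The bound for the noise variance needs much less structure. Let $\nu$ be arbitrary, and let the kernel depend on a parameter $\vartheta$ in a compact box in $\mathbb R^p$. Suppose that, for all inputs,
$$-C\Sigma\preceq\partial_\vartheta^\beta\Sigma\preceq C\Sigma\qquad(|\beta|\le p+1).\tag{3}$$
This holds for sums of fixed kernels with positive weights, which is the model of [3]. It also holds for Matérn kernels with unknown lengthscale, since the parameter derivatives of their log spectral density are bounded. Suppose also that the true kernel has a Mercer expansion in $L^2(\nu)$ with summable eigenvalues $\lambda_j$, and put $D_m=\sum_j\min\{1,m\lambda_j\}$.

**Corollary 3 (Noise Variance for General Kernels).** *Update $t$ as in (2) with $\eta\ge\eta_0$, and update $\vartheta$ by projected SGD with any step sizes. Then, with constants that also depend on the kernel family,*
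$$\mathbb E(\tau_T-\tau_*)^2\le C\Big(\frac1n+\frac{1+D_m^2}{m^2}+\frac1{mT}+\frac1{T^3}\Big).$$

The floor is $n^{-1}+(\log m)^2/m^2$ under exponential decay. It is $n^{-1}+m^{-2+1/s}$ when $\lambda_j\asymp j^{-2s}$.

## 6 Concluding Remarks

We proved that mini-batch SGD learns all three hyperparameters of an RBF Gaussian process from any starting point. Batches slightly larger than $\sqrt n$ suffice for minimax rates.

The constants, including $m_0$, are not explicit and may be large. We have not shown that $\sqrt n$ is the smallest sufficient batch size. Separate lengthscales for each input coordinate, unbounded inputs in Theorem 2, and nearest-neighbor batches remain open.

## Appendix A: Preliminaries

### A.1 Spectral Representation

Fix $\theta$ and a batch with inputs $x_1,\dots,x_m$, and drop the subscript $S$ from matrices. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Define $\Psi:\mathbb C^m\to L^2(\gamma)$ and a function $q$ by
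$$(\Psi\xi)(\omega)=\sigma\sum_i\xi_ie^{\mathrm i\langle x_i,\omega\rangle/\ell},\qquad q(\omega)=\frac{|\omega|^2}{2bJ}.$$
Functions of $\omega$ act by multiplication. Rescaling $\omega$ in (1) gives, for every $\theta'\in\Theta$,
$$\Sigma(\theta')=\Psi^*e^{(a'-a)-(u'-u)q}\,\Psi .\tag{4}$$
Put
$$V=\Psi K^{-1/2},\qquad P=VV^*,\qquad \Phi(g)=V^*gV .$$
Then $V^*V=I-\tau K^{-1}$, so $0\preceq P\preceq I$. For real even $g$, the matrix $\Phi(g)$ is real and symmetric. Differentiating (4) gives
$$K^{-1/2}(\partial_a^j\partial_u^kK)K^{-1/2}=(-1)^k\Phi(q^k)\qquad(j+k\ge1).\tag{5}$$

Let $h_\alpha$ be the orthonormal Hermite polynomials. Let $\Pi_j$ be the orthogonal projection onto polynomials of degree at most $j$. We use the standard identities
$$e^{\mathrm i\langle x,\omega\rangle}=e^{-|x|^2/2}\sum_\alpha\frac{(\mathrm ix)^\alpha}{\sqrt{\alpha!}}h_\alpha(\omega),\qquad \omega_ih_\alpha=\sqrt{\alpha_i+1}\,h_{\alpha+e_i}+\sqrt{\alpha_i}\,h_{\alpha-e_i}.\tag{6}$$
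The second implies $\|q^k\Pi_j\|\le C(1+j/J)^k$ for fixed $k$.

Let $X=(x_i^\alpha)_{i\le m,\,|\alpha|\le J}$. On the cube of Assumption 1, the orthonormal tensor Legendre polynomials of degree at most $J$ have monomial coefficients bounded by $C^J$. Expanding an arbitrary polynomial in this basis shows that $\mathbb E[X^\top X]\succeq2mC_0^{-J}I$ for some constant $C_0$. Call the batch **regular** if $X^\top X\succeq mC_0^{-J}I$.

The $O(N^2)$ entries of $X^\top X/m$ are averages of independent terms bounded by $C^J=m^{o(1)}$. By Hoeffding's inequality, with probability at least $1-e^{-J}$ they are all within $m^{-1/4}$ of their means. In that case the batch is regular.

**Lemma 2 (Cutoff at Degree $J$).** *Fix $s>0$ and an integer $k\ge0$.*

*(i) Every batch satisfies $\|q^k(I-\Pi_{sJ})\Psi\|_{\rm HS}^2\le m^{1-s+o(1)}$. The same holds with $V$ in place of $\Psi$.*

*(ii) If the batch is regular and $s<1$, then $\|(I-P)^{1/2}\Pi_{sJ}\|^2\le m^{s-1+o(1)}$.*

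*Proof.* Stirling's formula gives $\lfloor sJ\rfloor!=m^{s+o(1)}$.

(i) By (6), the degree-$j$ component of $e^{\mathrm i\langle x_i,\omega\rangle/\ell}$ has squared norm at most $C^j/j!$. The quantity in question is therefore at most
$$Cm\Big(\sum_{j>sJ}(1+j/J)^k\sqrt{C^j/j!}\Big)^2=m^{1-s+o(1)}.$$
For $V$, use $\|K^{-1/2}\|\le C$.

(ii) Let $g=\sum_{|\alpha|\le sJ}g_\alpha h_\alpha$ have norm one. Completing the square gives
$$\langle g,(I-P)g\rangle=\min_\xi\big(\|g-\Psi\xi\|^2+\tau|\xi|^2\big).$$
Put $\xi_i'=\xi_ie^{-|x_i|^2/2b}$. By (6), the equation $\Pi_J\Psi\xi=g$ reads
$$(X^\top\xi')_\alpha=\sigma^{-1}(-\mathrm i\ell)^{|\alpha|}\sqrt{\alpha!}\,g_\alpha\qquad(|\alpha|\le J).$$
The right side has squared norm at most $C^J\lfloor sJ\rfloor!$. By regularity, there is a solution with $|\xi|^2\le m^{s-1+o(1)}$. For this solution, part (i) with $s=1$ gives $\|g-\Psi\xi\|^2=\|(I-\Pi_J)\Psi\xi\|^2\le m^{o(1)}|\xi|^2$. ∎

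**Lemma 3 (Traces).** *(i) For every batch and fixed $k\ge0$, we have $\|q^kV\|\le C$ and $\|q^kV\|_{\rm HS}^2\le CN$. Hence $\|\Phi(q^k)\|\le C$ and $\operatorname{tr}\Phi(q^k)\le CN$.*

*(ii) Let the batch be regular, let $U=v_1-v_2q$ for a unit vector $v\in\mathbb R^2$, and put $\Delta=\Phi(U^2)-\Phi(U)^2$. Then*
$$\Delta\succeq0,\qquad \operatorname{tr}\Delta=\|(I-P)^{1/2}UV\|_{\rm HS}^2=o(N),\qquad \operatorname{tr}[\Phi(U)^2]\ge cN .$$
*In particular, $\operatorname{tr}\Phi(q)\ge cN$.*

*Proof.* (i) Write $q^kV=q^k\Pi_{2J}V+q^k(I-\Pi_{2J})V$. The first term has bounded norm and rank $O(N)$. The second has Hilbert–Schmidt norm $o(1)$ by Lemma 2(i).

(ii) We have $\Delta=(UV)^*(I-P)UV$, which gives positivity and the trace formula. Fix $\delta\in(0,1)$, and put $\Pi_-=\Pi_{(1-\delta)J}$ and $\Pi_+=\Pi_{(1+\delta)J+2}$. Then
$$\sqrt{\operatorname{tr}\Delta}\le\|(I-P)^{1/2}\Pi_-\|\,\|UV\|_{\rm HS}+\|\Pi_+-\Pi_-\|_{\rm HS}\,\|UV\|+\|(I-\Pi_+)UV\|_{\rm HS}.$$
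The first term is $o(1)$ by Lemma 2(ii). The second is at most $C\sqrt{\delta N}$ for large $m$, by counting dimensions. Since $U$ raises degrees by at most two, the third is at most $\|U(I-\Pi_{(1+\delta)J})V\|_{\rm HS}=o(1)$. As $\delta$ is arbitrary, $\operatorname{tr}\Delta=o(N)$.

Next, Lemma 2(ii) with $s=3/4$ gives
$$\operatorname{tr}\Phi(U^2)=\sum_\alpha\langle Uh_\alpha,PUh_\alpha\rangle\ge\frac12\sum_{J/4\le|\alpha|\le J/2}\|Uh_\alpha\|^2 .$$
For $\alpha$ in the last sum, choose $i$ with $\alpha_i\ge J/(4d)$. By (6), the coefficient of $h_{\alpha+2e_i}$ in $Uh_\alpha$ has modulus at least $c|v_2|$. The coefficient of $h_\alpha$ has modulus at least $|v_1|-C|v_2|$. Thus $\|Uh_\alpha\|^2\ge c$, and there are at least $cN$ such indices. Subtracting $\operatorname{tr}\Delta$ gives $\operatorname{tr}[\Phi(U)^2]\ge cN$. The last claim follows by taking $U=q$ and using $0\preceq\Phi(q)\preceq CI$. ∎

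### A.2 Derivatives of the Batch Loss

Given the inputs, $w=K^{-1/2}y_S$ is centered Gaussian with covariance $Y=K^{-1/2}K_*K^{-1/2}$. By (5) and Lemma 3(i), each first derivative of $K$ lies between $-CK$ and $CK$. Also $\partial_uK\preceq0$. Integrating the derivatives of $\log(\xi^\top K\xi)$ from $\theta_*$ to $\theta$, one coordinate at a time, gives
$$ce^{-C|u|}I\preceq Y\preceq Ce^{C\max\{u,0\}}I .\tag{7}$$

Let $\bar F_S$ and $\bar F$ be the expectations of $F_S$ and $F$ given the inputs. Call $\partial^\beta$ a *kernel derivative* if it involves $a$ or $u$ at least once. A *cell* is a box in $\Theta$ with the full ranges of $a$ and $t$, and a $u$-side of length between 1 and 2.

**Lemma 4 (Uniform Moments).** *Fix a kernel derivative $\partial^\beta$ and a cell $Q\subset\{u\le\bar u\}$, where $\bar u\ge0$. Given any inputs,*
$$\sup_Q|\partial^\beta\bar F_S|\le Ce^{C\bar u}N,\qquad \Big\|\sup_Q|\partial^\beta(F_S-\bar F_S)|\Big\|_{L^8}\le Ce^{C\bar u}\sqrt N .$$
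*Consequently, let $\Gamma_S$ be the largest supremum over $\Theta$ of $|\partial^\beta F_S|$ among kernel derivatives of order at most two. Then $\|\Gamma_S\|_{L^8}\le e^{CJ}$.*

*Proof.* Repeated differentiation gives $\partial^\beta F_S=\operatorname{tr}B_0+w^\top B_1w$. By (5), each $B_i$ is a fixed linear combination of products of the matrices $\Phi(q^k)$ and $\tau K^{-1}$. Every product contains a factor of the first kind. By Lemma 3(i), $B_i$ has operator norm at most $C$ and trace norm at most $CN$. Hence $\|B_i\|_{\rm HS}\le C\sqrt N$.

The first bound now follows from (7). All moments of a Gaussian quadratic form are equivalent [13], so
$$\|w^\top B_1w-\operatorname{tr}(B_1Y)\|_{L^8}\le C\|Y\|\,\|B_1\|_{\rm HS}.$$
This proves the second bound at each fixed $\theta$, for every kernel derivative. To pass to the supremum, apply $\sup_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ in each coordinate. This gives
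$$\sup_Q|G|\le C\sum_{\beta'\in\{0,1\}^3}\int_Q|\partial^{\beta'}G|,\tag{8}$$
and Minkowski's inequality completes the bound. Finally, $\Theta$ is covered by $O(J)$ cells, on which $u\le CJ$. ∎

### A.3 A Recursion

The next lemma is a version of Chung's lemma [14].

**Lemma 5.** *Let $k_0\ge\lambda\ge3$ with $k_0$ an integer, and let $\alpha,\beta\ge0$. Suppose $0\le e_k\le M$ for all $k$, and*
$$e_{k+1}\le(1-\lambda/k)e_k+\lambda\alpha/k+\beta/k^2\qquad(k\ge k_0).$$
*Then $e_T\le\alpha+\beta/T+M(k_0/T)^3$ for all $T\ge1$.*

*Proof.* The claim is trivial for $T\le k_0$. For $k\ge k_0$, the sequence $e_k'=(e_k-\alpha)_+$ satisfies $e_{k+1}'\le(1-3/k)e_k'+\beta/k^2$. Induct using $(k-2)/k^2\le1/(k+1)$ and $(1-3/k)k^{-3}\le(k+1)^{-3}$. ∎

## Appendix B: Proof of Lemma 1

The score has mean zero at the truth, so $\nabla\bar F_S(\theta_*)=0$. Lemma 4 and Jensen's inequality then give $\mathbb E\rho^2\le C/N$.

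Next, $mR_S$ is the supremum over $\Theta$ of $|G|$, where
$$G(\theta)=\operatorname{tr}(\tau K^{-1})-\tau|K^{-1}y_S|^2-m+|\varepsilon_S|^2/\tau .$$
First take $z=0$ and condition on the inputs. Work in an orthonormal eigenbasis of $\Sigma_*$, with eigenvalues $s_i$. In this basis the signal and noise have independent coordinates $f_i\sim\mathcal N(0,s_i)$ and $\varepsilon_i\sim\mathcal N(0,\tau_*)$. With $p_i=s_i/(s_i+\tau)$,
$$G=-\sum_ip_i+\frac1\tau\sum_i\Big[(2p_i-p_i^2)\varepsilon_i^2-(1-p_i)^2f_i^2\Big]-\frac2\tau\sum_i(1-p_i)^2f_i\varepsilon_i .$$
Let $\hat D=\sum_i\min\{1,s_i\}$. Both $p_i$ and $(1-p_i)^2s_i$ are at most $C\min\{1,s_i\}$. So the first two sums have $L^2$ norm at most $C\hat D$. The last sum has orthogonal terms, and its $L^2$ norm is at most $C\hat D^{1/2}$.

Since $\partial_tp_i=-p_i(1-p_i)$, the same bounds hold for $\partial_tG$. The one-dimensional form of (8) yields
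$$\Big\|\sup_t|G(a_*,b_*,t)|\Big\|_{L^2}\le C(1+\hat D).\tag{9}$$
By Lemma 3(i) at $\theta_*$, we have $\hat D\le C\operatorname{tr}\Phi(1)\le CN$. Moving $z$ away from zero changes $G$ by at most $CJ\Gamma_S$, because $\nabla_zG=2\nabla_z\partial_tF_S$. Thus $\mathbb ER_S^2\le e^{CJ}/m^2$.

Finally, $\mathbb E_S\hat\tau_S=\hat\tau_{[n]}$. Averaging before taking absolute values gives
$$\Xi\le C|\hat\tau_{[n]}-\tau_*|+\mathbb E_SR_S .$$
Since $\hat\tau_{[n]}$ has mean $\tau_*$ and variance $2\tau_*^2/n$, the last claim follows. ∎

## Appendix C: Proof of Theorem 1

By (5),
$$2\partial_uF_S=-\operatorname{tr}\Phi(q)+w^\top\Phi(q)w .\tag{10}$$
In Steps 1–3 we condition on the inputs of a regular batch. The constants $c,C$ in Steps 1 and 2 do not depend on $A$.

**Step 1: Short lengthscales.** Let $u\le-A$. By (4),
$$Y=\Phi(e^{a_*-a+uq})+\tau_*K^{-1}\preceq C\Phi(e^{-Aq})+C(I-V^*V).$$
Using $V(I-V^*V)=(I-P)V$ and Lemma 3 with $U=1$, we get
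$$\operatorname{tr}[\Phi(q)(I-V^*V)]\le\|qV\|_{\rm HS}\,\|(I-P)V\|_{\rm HS}=o(N).$$
For the other term, Mehler's formula with $\varrho=e^{-1/J}$ gives
$$\sum_{|\alpha|\le2J}h_\alpha(\omega)^2\le e^2\sum_\alpha\varrho^{|\alpha|}h_\alpha(\omega)^2=\frac{e^2\,e^{\varrho|\omega|^2/(1+\varrho)}}{(1-\varrho^2)^{d/2}}\le CJ^{d/2}e^{|\omega|^2/2}.$$
Combining this with Lemma 2(i),
$$\operatorname{tr}\Phi(e^{-Aq})\le2\|e^{-Aq/2}\Pi_{2J}\|_{\rm HS}^2+o(1)\le CJ^{d/2}\int e^{-Aq}\,d\omega+o(1)\le CA^{-d/2}N+o(1).$$
Now (10) and Lemma 3 give $2\partial_u\bar F_S\le-cN+CA^{-d/2}N+o(N)$. For large $A$, therefore,
$$\partial_u\bar F_S\le-cN\quad\text{on }\{u\le-A\}.\tag{11}$$

**Step 2: Long lengthscales.** Fix $\theta$ with $u\ge A$. By Lemma 3,
$$\operatorname{tr}[\Phi(q)^2]\ge cN,\qquad \operatorname{tr}\Phi(q)\le CN,\qquad 0\preceq\Phi(q)\preceq CI .$$
Hence, for a small constant $c_1$, the eigenvectors of $\Phi(q)$ with eigenvalue at least $c_1$ span a space $\mathcal V$ of dimension $r\ge cN$.

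We claim that $w$ is widely spread on $\mathcal V$. Apply (4) with base point $\theta_*$, and use $xe^{-ux}\le1/u$ for $x\ge0$. This gives $-\partial_u\Sigma(\theta)\preceq(C/A)\Sigma_*$. Therefore
$$\operatorname{tr}[\Phi(q)Y^{-1}]=\operatorname{tr}[(-\partial_u\Sigma)K_*^{-1}]\le\frac CA\operatorname{tr}[\Sigma_*K_*^{-1}]\le\frac{CN}A .$$
So the compression of $Y^{-1}$ to $\mathcal V$ has trace at most $Cr/A$.

The projection $w_{\mathcal V}$ has covariance $Y_{\mathcal V}$, the compression of $Y$. By the Schur complement formula, $(Y_{\mathcal V})^{-1}\preceq(Y^{-1})_{\mathcal V}$. By the AM–GM inequality, the density of $w_{\mathcal V}$ is then at most $(C/A)^{r/2}$.

If $\partial_uF_S(\theta)\le2N$, then (10) forces $|w_{\mathcal V}|^2\le Cr$. This ball has volume at most $C^r$. Since $r\ge cJ$, for large $A$ we obtain
$$\Pr\big(\partial_uF_S(\theta)\le2N\big)\le(C/A)^{r/2}\le(C/A)^{cJ}.\tag{12}$$

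By Lemma 4 and Markov's inequality, $\Gamma_S\le e^{C_1J}$ with probability at least $1-e^{-J}$, where $C_1$ does not depend on $A$. Take an $e^{-C_1J}$-net of $\Theta\cap\{u\ge A\}$ in the $\ell_1$ metric, with at most $e^{4C_1J}$ points.

Now fix $A$ so large that (11) holds and the union bound of (12) over the net is at most $e^{-J}$. Since $\Gamma_S$ is a Lipschitz constant for $\partial_uF_S$, with probability at least $1-2e^{-J}$ we have
$$\partial_uF_S\ge2N-1\ge N\quad\text{on }\{u\ge A\}.\tag{13}$$

**Step 3: The window.** Let $|u|\le2A$. With $A$ fixed, (7) gives $cI\preceq Y\preceq CI$. For a unit direction $v$ in the $z$-plane, take $U$ and $\Delta$ as in Lemma 3. Differentiating twice and using (5),
$$2\partial_v^2F_S=\operatorname{tr}\Delta+w^\top\big(\Phi(U)^2-\Delta\big)w .$$
Taking the expectation and applying Lemma 3(ii),
$$2\partial_v^2\bar F_S\ge c\operatorname{tr}[\Phi(U)^2]-C\operatorname{tr}\Delta\ge cN .\tag{14}$$

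**Step 4: Averaging over batches.** Call a batch bad if it is irregular or violates (13). The expected fraction of bad batches is at most $3e^{-J}$. So this fraction is at most $1/J$, except with probability $3Je^{-J}$. Suppose that it is.

Every batch satisfies $\partial_uF_S\ge-CN$, by (10). Thus (13) gives $\partial_uF\ge N/2$ on $\{u\ge A\}$.

On $\{u\le2A\}$, Lemma 4 bounds the first and second kernel derivatives of every $\bar F_S$ by $CN$. Thus (11) and (14) hold for $\bar F$, with smaller constants.

It remains to replace $\bar F$ by $F$ on this set. By Minkowski's inequality, $F-\bar F$ obeys the $L^8$ bounds of Lemma 4. Cover $\{u\le2A\}$ by $O(J)$ cells and apply Markov's inequality on each. The first and second kernel derivatives of $F-\bar F$ are then uniformly below any fixed small multiple of $N$, except with probability
$$CJN^{-4}=CJ^{1-4d}\le CJ^{-d-2}.$$
This proves (a) and (b). ∎

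## Appendix D: Proof of Theorem 2

The batch $S_k$ is independent of the data and of the past. Projection onto $\Theta$ acts on each coordinate separately and never moves it away from its true value.

**Noise variance.** Put $g_S=\frac2m\partial_tF_S$. On $\Theta$ we have $(t-t_*)(1-\tau_*/\tau)\ge c(t-t_*)^2$. With Young's inequality, this gives
$$(t-t_*)\,\mathbb E_Sg_S\ge c(t-t_*)^2-C\,\Xi^2 .\tag{15}$$
Also,
$$\mathbb E_Sg_S^2\le C(t-t_*)^2+C\,\mathbb E_S\big[(\hat\tau_S-\tau_*)^2+R_S^2\big].$$
Let $e_k=\mathbb E(t_k-t_*)^2$. Expanding the square in (2) gives
$$e_{k+1}\le\Big(1-\frac{c\eta}k+\frac{C\eta^2}{k^2}\Big)e_k+\frac{C\eta}k\,\mathbb E\,\Xi^2+\frac{C\eta^2}{k^2}\Big(\frac1m+\mathbb ER_S^2\Big),$$
where $c,C$ do not depend on $\eta$. If $c\eta\ge4$, the first coefficient is at most $1-3/k$ once $k$ exceeds a constant. Lemmas 5 and 1 yield
$$\mathbb E(t_T-t_*)^2\le C\Big(\frac1n+\mathbb ER_S^2+\frac1{mT}+\frac1{T^3}\Big).\tag{16}$$
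This proves the third bound. In particular, $\mathbb E(t_k-t_*)^2\le C/m+C/k$.

**Entering the window.** Let $\mathcal E$ be the event that the conclusions of Theorem 1 hold and $\mathbb E_S\Gamma_S^2\le e^{CJ}$. It depends only on the data. For $C$ large enough, Lemma 4 and Markov's inequality give $\Pr(\mathcal E^c)\le CJ^{-d-2}$.

In the coordinates $z$, the step in (2) is $-\frac{\eta J}{kN}\nabla_zF_{S_k}$. Let $W=(|u|-A)_+^2$. Its derivative is 2-Lipschitz, and $W\le CJ(|u|-A)_+$ on $\Theta$. On $\mathcal E$, Theorem 1(a) therefore gives
$$\mathbb E_{S_k}W_{k+1}\le W_k-\frac{2\mu\eta J}k(|u_k|-A)_++\frac{e^{CJ}}{k^2}\le\Big(1-\frac3k\Big)W_k+\frac{e^{CJ}}{k^2},$$
provided that $\eta_0$ is large enough. By Lemma 5, $\mathbb E[W_k\mathbf 1_{\mathcal E}]\le e^{CJ}/k$.

**Convergence in the window.** Work on $\mathcal E$. If $|u|\le2A$, apply Theorem 1(b) along the segment from $(0,t)$ to $(z,t)$. Then bound the change of $\nabla_zF$ between $(0,t_*)$ and $(0,t)$ using $\mathbb E_S\Gamma_S$. This gives
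$$N^{-1}\langle z,\nabla_zF(\theta)\rangle\ge\mu|z|^2-|z|\big(\rho+e^{CJ}|t-t_*|\big).$$
If $|u|>2A$, then $W\ge1$, $|z|\le CJ$, and the left side is at least $-e^{CJ}$. Hence, on all of $\Theta$,
$$N^{-1}\langle z,\nabla_zF(\theta)\rangle\ge\frac\mu2|z|^2-\frac{\rho^2}\mu-e^{CJ}\big((t-t_*)^2+W\big).\tag{17}$$

Now let $e_k=\mathbb E[|z_k|^2\mathbf 1_{\mathcal E}]$. Expand the square and insert (17), Lemma 1, and the bounds on $t_k$ and $W_k$. Since $e^{CJ}/m\le1/N$ for large $m$,
$$e_{k+1}\le\Big(1-\frac{\mu\eta J}k\Big)e_k+\frac{\mu\eta J}k\cdot\frac CN+\frac{e^{CJ}}{k^2}.$$
Apply Lemma 5 with $\lambda=\mu\eta J$, $k_0=\lceil\lambda\rceil$ and $M=CJ^2$. The complement of $\mathcal E$ contributes at most $CJ^2\Pr(\mathcal E^c)\le C/N$. We conclude that
$$\mathbb E\big[(a_T-a_*)^2+J^2(b_T-b_*)^2\big]\le\frac CN+\frac{e^{CJ}}T .$$
Both $\sigma^2=e^ab^{-d/2}$ and $\ell=\sqrt b$ are Lipschitz on $\Theta$, so the first two bounds follow. ∎

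## Appendix E: Proof of Theorem 3

Use Appendix A with $m=n$. Let $\theta_*$ be the center of $\Theta$. Let $\theta$ differ from it by a small $h\in(0,1]$ in exactly one of $a,u,t$.

Given the inputs, the Kullback–Leibler divergence between the two laws of $y$ is $\frac12\operatorname{tr}(Y-I-\log Y)$. By (7), this is at most $C\|Y-I\|_{\rm HS}^2$.

Write $K_*-K$ as the integral of the derivative of $K$ along the segment. By (7), all covariance matrices on the segment are comparable up to constants. By (5) and Lemma 3(i), we get $\|Y-I\|_{\rm HS}\le Ch\sqrt N$ for a change in $a$ or $u$. For a change in $t$, we get $\|Y-I\|_{\rm HS}\le Ch\sqrt n$, since $\|\tau K^{-1}\|_{\rm HS}\le\sqrt n$.

Choose $h=c/\sqrt N$ in the first two cases and $h=c/\sqrt n$ in the third. The inputs have the same law under both parameters, so the joint divergence is at most $1/2$. By Le Cam's two-point bound [15], every estimator then has worst-case squared error at least a constant times the squared separation. The three choices separate $\sigma^2$, $\ell$ and $\tau$ by at least $cJ_n^{-d/2}$, $cJ_n^{-d/2-1}$ and $cn^{-1/2}$, respectively. ∎

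## Appendix F: Proofs of Corollaries 2 and 3

**Corollary 2.** Since $\Theta$ is a box, every stationary point satisfies
$$(t-t_*)\,\partial_tF\le0,\qquad u\,\partial_uF\le0,\qquad \langle z,\nabla_zF\rangle\le0 .$$
The first inequality and (15) give $(t-t_*)^2\le C\,\Xi^2$. On $\mathcal E$, the second gives $W=0$. The third and (17) then give $|z|^2\le C\rho^2+e^{CJ}\Xi^2$. Off $\mathcal E$, use $|z|^2\le CJ^2$. These bounds do not depend on the stationary point. Taking expectations and applying Lemma 1 finishes the proof. ∎

**Corollary 3.** Integrating (3) shows that $c\Sigma_*\preceq\Sigma\preceq C\Sigma_*$, so $Y\preceq CI$. Condition (3) also shows that each $K^{-1/2}(\partial_\vartheta^\beta\Sigma)K^{-1/2}$ has operator norm at most $C$. Its trace norm is at most $C\operatorname{tr}(K^{-1}\Sigma)\le C\hat D$.

The proof of Lemma 4, with (8) in $p+1$ variables, therefore bounds the $L^2$ norm of $\sup|\nabla_\vartheta\partial_tF_S|$ by $C(1+\hat D)$, given the inputs. The bound (9) holds for any kernel. Together they give $\mathbb ER_S^2\le C(1+\mathbb E\hat D^2)/m^2$.

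Let $j_0$ be the number of eigenvalues with $m\lambda_j\ge1$. Let $k'$ be the true kernel with these $j_0$ Mercer terms removed. Eigenvalue interlacing and the concavity of $\min\{1,\cdot\}$ give
$$\hat D\le j_0+\sum_{i\in S}\min\{1,k'(x_i,x_i)\}.$$
The summands are independent and lie in $[0,1]$, and the right side has mean at most $D_m$. Hence $\mathbb E\hat D^2\le D_m^2+D_m$.

The bound $\mathbb E\,\Xi^2\le C/n+2\,\mathbb ER_S^2$ and the derivation of (16) use no other property of the kernel. They require only that its parameters stay in the box. Substituting the bound on $\mathbb ER_S^2$ into (16) completes the proof. ∎
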